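\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Outer Channel of DNA Storage: Dispersion for $\beta>1$ and Optimal Code Size up to a Constant Factor for $\beta>2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The outer channel of DNA-based data storage acts on $n$ strings of $l$ bits. Each string is delivered correctly, erased, or replaced by a uniformly random different string, with fixed probabilities $p_c$, $p_e$, $p_s$, and the strings are then shuffled. He et al.\ showed that the capacity is $p_c(1-1/\beta)$ when $l/\log_2 n\to\beta>1$. We study the largest size $M^*$ of a code with a fixed average error probability. For $\beta>2$ and $p_c,p_e,p_s>0$, we give an explicit formula for $\log M^*$ whose error is $O(1)$, whereas the capacity leaves an error of $o(n\log n)$. If in addition $n$ avoids an explicit set of density zero, our bounds on $\log_2M^*$ eventually differ by less than $0.84$ bit. The converse covers all codes and improves on sphere packing by means of a Tur\'an-type inequality. For every $\beta>1$ and $0<p_c<1$, we determine $\log M^*$ up to $o(\sqrt n)$ in terms of a single-letter maximization, which gives the strong converse and the dispersion. We also compute two losses of order $n$ that the capacity does not reveal: that of substitutions relative to erasures, and, for $p_s>0$ and $n$ a power of two, that of index-based coding.
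\end{abstract}

\section{Introduction}

A DNA-based storage system keeps its data in a large unordered pool of short strings. Usually an inner code protects each string, and an outer code protects the pool. After inner decoding, a string is either correct, or missing, or wrong without any warning. In each case its original position is unknown.

He, Ding, Cai, Song, Dai, and Tang \cite{he} model what the outer code sees by the \emph{outer channel}. Its input is a matrix $\mb X\in\F_2^{n\times l}$ whose rows are the strings. Channel-1 acts on the rows independently according to
\begin{equation}\label{eq:ch1}
\PP(\mb y_i\mid \mb x_i)=
\begin{cases}
p_c,&\mb y_i=\mb x_i,\\
p_e,&\mb y_i=?,\\
p_s/(2^l-1),&\mb y_i\in\F_2^l\setminus\{\mb x_i\},
\end{cases}
\end{equation}
where $p_c+p_e+p_s=1$. Channel-2 applies a uniformly random permutation to the rows and outputs $\mb Z$.

Let $M^*=M^*(n,l,\epsilon)$ be the largest number of equiprobable messages that can be stored with average error probability at most $\epsilon$. Throughout, $p_c,p_e,p_s$ and $\epsilon\in(0,1)$ are fixed, $n\to\infty$, and $l/\log_2n\to\beta<\infty$. The main theorem of \cite{he} states that for $\beta>1$ the capacity is
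\begin{equation}\label{eq:cap}
C=p_c(1-1/\beta).
\end{equation}
For $\beta\le1$ it is zero. Eqn.~\eqref{eq:cap} specifies the number of storable bits up to $o(n\log n)$, and only for vanishing error probability. It cannot detect a loss of any constant number of bits per string, and it does not depend on how $1-p_c$ is split between $p_e$ and $p_s$. Our goal is to determine $M^*$ itself.

\subsection{Related Work}

The closest work is \cite{he}. The case $p_s=0$ of \eqref{eq:cap} is due to Shomorony and Heckel \cite{sh}, who also introduced the noisy shuffling channel, in which the bits of a string are flipped independently. Lenz et al.\ \cite{lenz} and Weinberger and Merhav \cite{wm} studied versions with repeated reads, and Liu and Raviv \cite{lr} recently found the capacity of the noisy shuffling channel at every noise level. These capacity results have precision $o(n\log n)$. Error exponents were studied in \cite{wm,ls}. In particular, \cite{wm} identifies a poor sample of the strings as the dominant error event, and the same effect governs our dispersion.

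Lenz et al.\ \cite{sets} and Kova\v{c}evi\'c and Tan \cite{kt} treat codewords as sets or multisets under worst-case errors. Without noise, indexing is known to cost about $n\log_2e$ bits \cite{sets}. Refined asymptotics are available for noisy permutation channels with a fixed alphabet \cite{makur,feng}, which corresponds to $\beta=0$. Gerzon, Shomorony, and Weinberger \cite{gsw} analyze short strings by passing to Poisson counts, a device that we also use.

For a fixed discrete memoryless channel (DMC), the second-order theory is due to Strassen \cite{strassen} and Polyanskiy, Poor, and Verd\'u \cite{ppv}. Moulin \cite{moulin} determined the optimal log-size within a constant, including a skewness term, under regularity and non-lattice assumptions. Our expansion is modelled on his. Exact evaluation of random coding with ties appears in \cite{ppv}, and Euler's constant arises from an exact evaluation of random coding for the Gaussian channel in \cite{gauss}. These results do not apply to the outer channel, whose alphabet grows with $n$ and whose output is shuffled. Table~\ref{tab} summarizes the comparison. We know of no earlier refinement of \eqref{eq:cap} for $p_s>0$.

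\begin{table}[t]
\centering
\caption{Precision of known expressions for the optimal log-size}
\label{tab}
\renewcommand\arraystretch{1.25}
\begin{tabular}{|c|l|l|}
\hline
Work&Channel model&Error term\\\hline
\cite{sh,lr}&shuffling with erasures or independent bit flips&$o(n\log n)$\\\hline
\cite{moulin}&fixed regular DMC, no shuffling&$O(1)$\\\hline
\cite{he}&outer channel, vanishing error probability&$o(n\log n)$\\\hline
Theorem~\ref{th:sharp}&outer channel, $\beta>2$, $p_c,p_e,p_s>0$&$O(1)$; below $0.84$ bit for large non-resonant lengths\\\hline
Theorem~\ref{th:all}&outer channel, $\beta>1$, $0<p_c<1$&$o(\sqrt n)$\\\hline
\end{tabular}
\end{table}

\subsection{Main Contributions}

We measure information in nats. Let $h$ be the binary entropy function, $\gamma$ Euler's constant, and $\Phi$, $\varphi$ the standard normal distribution function and density. Put
\[
q=2^l,\qquad \zeta=\Phi^{-1}(\epsilon),\qquad \theta=\frac{p_s}{p_c+p_s},\qquad \kappa=\frac{p_cp_e}{(1-p_c)(1-p_e)},
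\]
\begin{equation}\label{eq:I}
I_n=p_c\ln\frac qn+p_c+(1-p_c)\ln(1-p_c)-(1-p_e)h(\theta),
\end{equation}
\[
g_1=\ln\frac{q\,p_c}{n(1-p_c)(1-p_e)},\qquad g_2=\ln\theta\quad(g_2=0\text{ if }p_s=0).
\]
Let $V_n$ and $U_n$ be the variance and third central moment of a random variable that equals $g_1,g_2,0$ with probabilities $p_c,p_s,p_e$. Thus $V_n\sim p_c(1-p_c)\ln^2(q/n)$. Define
\begin{align}
B_n={}&nI_n+\sqrt{nV_n}\,\zeta+\frac{U_n}{6V_n}(\zeta^2-1)+\frac12\ln\big(2\pi n\,\theta p_c(1-p_c)\big)\nonumber\\
&+\frac{(1+p_c-\kappa)\zeta^2+\kappa}{2}+1-\gamma,\label{eq:B}\\
\Delta(\theta)={}&\int_0^\infty\Big[e^{-\lambda}-\prod_{i\ge0}\big(1-(1-\theta)\theta^i\lambda\big)_+\Big]\frac{d\lambda}{\lambda^2}.\label{eq:Delta}
\end{align}
Call $(n,l)$ \emph{non-resonant} if, for every integer $1\le d\le\ln n$, the distance from $dg_1/g_2$ to the nearest integer is at least $n^{-2/5}$.

Our first contribution determines $M^*$ up to a constant factor.

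\begin{theorem}\label{th:sharp}
Let $\beta>2$ and $p_c,p_e,p_s>0$. Then
\[
\ln M^*=B_n+O(1).
\]
Along any sequence of non-resonant pairs $(n,l)$,
\begin{equation}\label{eq:sharp}
B_n-o(1)\le\ln M^*\le B_n+\Delta(\theta)+o(1).
\end{equation}
\end{theorem}

The product in \eqref{eq:Delta} lies between $(1-\lambda)_+$ and $e^{-\lambda}$, strictly so for $0<\lambda\le1$, and $\int_0^\infty[e^{-\lambda}-(1-\lambda)_+]\lambda^{-2}d\lambda=\gamma$. Hence $0<\Delta(\theta)<\gamma$, and $\gamma$ nats are less than $0.84$ bit. Numerically, $\Delta(1/2)$ is about $0.28$ bit. By dominated convergence, $\Delta(\theta)\to0$ as $\theta\to1$.

\begin{remark}
Almost all lengths are non-resonant. Fix $l$ and $d$. As $n$ runs through $(N,2N]$, the number $dg_1/g_2$ moves monotonically through an interval of length $O(d)$ in steps of order $d/N$. It therefore violates the condition $O(N^{3/5})$ times. There are $O(\ln^2N)$ relevant pairs $(l,d)$, so only $O(N^{3/5}\ln^2N)$ values of $n\in(N,2N]$ are resonant.
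\end{remark}

Our second contribution covers all $\beta>1$. For $\beta<2$, equal rows are no longer rare, and the leading term has to account for them. Put
\begin{equation}\label{eq:ab}
\rho=\frac nq,\qquad a=p_c-\frac{p_s}{q-1},\qquad b=\frac{p_sq}{q-1}.
\end{equation}
Let $W(\cdot|r)$ be the law of the sum of independent $\Bin(r,a)$ and $\Poi(b\rho)$ variables. Let $\mc P_n$ be the set of distributions on $\{0,\dots,n\}$ with mean $\rho$ whose masses are multiples of $1/q$. With $I(P,W)$ denoting mutual information, define
\[
\Gamma_n=q\max_{P\in\mc P_n}I(P,W).
\]

\begin{theorem}\label{th:all}
Let $\beta>1$ and $0<p_c<1$. Then
\[
\ln M^*=\Gamma_n+\sqrt{nV_n}\,\zeta+O\big((1+n/\sqrt q)\ln^{10}n\big),
\qquad
\Gamma_n=nI_n+O\big(n^2q^{-1}\ln n\big).
\]
\end{theorem}

The first error term is $o(\sqrt n)$. The second is $o(n)$, and it is $o(\sqrt n)$ for $\beta>3/2$. Dividing by $nl\ln2$ gives \eqref{eq:cap} for every $\epsilon\in(0,1)$, so the strong converse holds.

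Two conclusions are drawn from \eqref{eq:cap} in \cite{he}: substitutions cost no more capacity than erasures, and index-based coding achieves capacity. Neither equivalence extends to the term of order $n$. By \eqref{eq:I} and Theorem~\ref{th:all}, turning all substitutions into erasures increases $\ln M^*$ by $n(1-p_e)h(\theta)+o(n)$, the entropy of the locations of the wrong rows among the received ones. Our third contribution is the cost of indexing. For $n$ a power of two, let $M^*_{\rm ind}$ be the analogue of $M^*$ for codes in which the last $\log_2n$ bits of each row are its address.

\begin{theorem}\label{th:ind}
Let $\beta>1$ and $p_c,p_s>0$, and let $n$ run through powers of two. Then
\[
\ln M^*-\ln M^*_{\rm ind}=nD_0+o(n),
\]
where $D_0>0$ is the Kullback--Leibler divergence of the convolution $\Bin(1,p_c)*\Poi(p_s)$ from $\Poi(p_c+p_s)$.
\end{theorem}

For $(p_c,p_e,p_s)=(0.9,0.05,0.05)$, the two losses are about $0.28$ and $0.77$ bit per string, respectively.

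\subsection{Organization}

Section~\ref{sec:model} rewrites the channel law. Section~\ref{sec:finite} gives an encoder, a decoder, and two finite-length bounds. Sections~\ref{sec:sharp}, \ref{sec:all}, and \ref{sec:ind} prove Theorems~\ref{th:sharp}, \ref{th:all}, and \ref{th:ind}. Section~\ref{sec:concl} concludes, and the Appendix proves an Edgeworth expansion.

\subsection{Notations}

We write $x_+=\max\{x,0\}$, $(n)_k=n(n-1)\cdots(n-k+1)$, and
\[
\sigma=\sqrt{nV_n}\asymp\sqrt n\ln n,\qquad \alpha=2n^2/q.
\]
From now on, $c$ and $C$ denote positive constants that may change from line to line. They and all implied constants never depend on the code, and $n$ is assumed large. A quantity is \emph{negligible} if it is $O(n^{-r})$ for every $r$. For a matrix or tuple of rows, $j(\cdot)$ is the number of rows minus the number of distinct rows.

\section{System Model}\label{sec:model}

A code of size $M$ is a list of $M$ matrices together with a decoder. A matrix may have repeated rows and need not contain addresses. Removing the worst codeword does not increase the average error probability, so every size up to $M^*$ is attainable.

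By \eqref{eq:ch1} and \eqref{eq:ab}, channel-1 has the following equivalent description. Each row is \emph{kept} with probability $a$, erased with probability $p_e$, and \emph{redrawn} uniformly from all of $\F_2^l$ with probability $b$. Let $K$ and $J$ be the numbers of kept and redrawn rows. The positions of the erasures in $\mb Z$ are uninformative, so we regard the output as the tuple $\mb z$ of non-erased rows. For $x\in\F_2^l$, let $A_x$ and $Z_x$ be the multiplicities of $x$ in $\mb X$ and $\mb z$. The counts $(Z_x)$ form a sufficient statistic.

Condition on $(K,J)=(k,u)$ and write $m=k+u$. The positions of the kept rows in $\mb z$, together with their origins in $\mb X$, are uniform over $\binom mk(n)_k$ possibilities. Hence $\mb z$ has conditional probability
\begin{equation}\label{eq:lik}
P_{k,u}(\mb z|\mb X)=q^{-m}e^{T(k,u)}N_k(\mb X,\mb z),\qquad T(k,u)=\ln\frac{q^k}{\binom mk(n)_k},
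\end{equation}
where $N_k(\mb X,\mb z)$ counts the ways to match $k$ positions of $\mb z$ injectively to equal rows of $\mb X$. We abbreviate $T(K,J)$ to $T$.

Let $G=\sum_{x:A_x\ge1}Z_x-k$ be the number of redrawn rows whose new value occurs in $\mb X$. Given which rows are kept, erased, and redrawn, the union bound gives
\begin{equation}\label{eq:G}
\PP(G\ge i)\le\alpha^i.
\end{equation}
The matched positions can be chosen in at most $\binom{k+G}{G}\le n^G$ ways. Also, $N_k=\sum\prod_x\binom{A_x}{k_x}(Z_x)_{k_x}$, where the sum runs over the at most $n^G$ vectors $(k_x)$ with $k_x\le\min\{A_x,Z_x\}$ and $\sum k_x=k$. Since $\binom{A}{i}\le2^{A-1}$ for $A\ge1$,
\begin{equation}\label{eq:N}
N_k\le n^G\ \text{ if }j(\mb X)=0,\qquad N_k\le2^{j(\mb X)}n^G\prod_xZ_x!\ \text{ in general}.
\end{equation}
Finally, since $\lfloor A/2\rfloor\ge(A-1)/2$, every $\mb X$ contains $\lceil j(\mb X)/2\rceil$ disjoint pairs of equal rows.

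\section{Encoder, Decoder, and Finite-Length Bounds}\label{sec:finite}

\subsection{Encoder and Decoder}

The $M$ codewords are independent, uniformly random $n$-element subsets of $\F_2^l$. Each also receives an independent label, uniform on $[0,1]$. As in \cite{he}, the decoder chooses a codeword having the most rows in common with the output. Ties go to the smallest label.

\begin{proposition}\label{pr:rc}
Let $\alpha\le1$, $M\ge2$, and $\lambda=M\binom mk(n)_k/(q)_k$. Given $(K,J)=(k,u)$, this scheme decodes correctly with probability at least
\[
\frac{1-e^{-\lambda}}\lambda-2\sqrt\alpha\,e^{-|\ln\lambda|/2}.
\]
\end{proposition}

\begin{IEEEproof}
The stored codeword shares at least $k$ rows with the output. Another codeword does so with probability at most $p=\lambda/M$. It shares at least $k+1$ rows with probability at most $p\frac{(m-k)(n-k)}{(k+1)(q-k)}\le\alpha p$. If the stored codeword has label $t$, each competitor therefore beats it with probability at most $(t+\alpha)p$, independently given the stored codeword and the output.

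With $f(t)=(1-tp)_+^{M-1}$, the success probability is thus at least $\int_\alpha^{1+\alpha}f$. We have
\[
\int_0^1f=\frac{1-(1-p)_+^M}{Mp}\ge\frac{1-e^{-\lambda}}{\lambda},\qquad
\int_0^1f-\int_\alpha^{1+\alpha}f\le\alpha(1-f(2))\le\alpha\min\{1,2\lambda\}.
\]
The shortfall from $(1-e^{-\lambda})/\lambda$ is also at most $1/\lambda$. Finally, $\min\{\alpha,2\alpha\lambda,1/\lambda\}\le2\sqrt\alpha\,e^{-|\ln\lambda|/2}$.
\end{IEEEproof}

\subsection{A Covering Bound}

The converse has to bound the fraction of outputs that contain $k$ rows of some codeword. Sphere packing uses the union bound here, and would give Theorem~\ref{th:sharp} with $\gamma$ in place of $\Delta(\theta)$. We use instead the following form of de Caen's extension \cite{decaen} of the Moon--Moser inequality to hypergraphs. We include its proof.

\begin{proposition}\label{pr:cover}
Let $1\le k\le m$, and let $\mc H\subseteq(\F_2^l)^k$ be invariant under permutations of the $k$ coordinates, with $|\mc H|q^{-k}\binom mk\le\lambda$. The fraction of $\mb z\in(\F_2^l)^m$ having a subtuple in $\mc H$ is at most
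\[
\Psi_{k,m}(\lambda)=1-\prod_{i=0}^{m-k}(1-w_i\lambda)_+,\qquad w_i=\binom{m-i-1}{k-1}\Big/\binom mk.
\]
\end{proposition}

\begin{IEEEproof}
Call a tuple \emph{free} if it has no subtuple in $\mc H$, and let $f_t$ be the fraction of free $t$-tuples. Take a uniform $(t+1)$-tuple, where $t\ge k$ and $f_t>0$. Let $E$ be the event that deleting its first entry leaves a free tuple, and that deleting its second entry does too. Conditioning on the other entries and applying the Cauchy--Schwarz inequality gives $\PP(E)\ge f_t^2/f_{t-1}$.

If the tuple is not free, at most $k$ of its entries have the property that their deletion makes it free. Given that the first is such an entry, the second is one with probability at most $(k-1)/t$, by symmetry. Hence
\[
\frac{f_t^2}{f_{t-1}}\le\PP(E)\le f_{t+1}+\frac{k-1}t(f_t-f_{t+1}).
\]
For $\chi_t=1-f_t/f_{t-1}$, this reads $\chi_{t+1}\le\frac t{t-k+1}\chi_t$. Since $\chi_k=|\mc H|q^{-k}$, we get $\chi_t\le\lambda\binom{t-1}{k-1}/\binom mk$ whenever $f_{t-1}>0$. Thus $f_t\ge f_{t-1}(1-w_{m-t}\lambda)_+$ for $k\le t\le m$, and $f_{k-1}=1$.
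\end{IEEEproof}

\section{Proof of Theorem \ref{th:sharp}}\label{sec:sharp}

In this section $\beta>2$ and $p_c,p_e,p_s>0$, so $\alpha=n^{2-\beta+o(1)}\to0$. A change of one nat in $\ln M$ changes the error probability by about $1/\sigma$. We therefore need the law of $T$ to this accuracy. Put $B_n^\circ=B_n-(1-\gamma)$.

\begin{proposition}\label{pr:edge}
There are smooth functions $F_n$ and numbers $r_n=O(1)$, with $r_n=o(1)$ along non-resonant sequences, such that
\[
\sup_y|\PP(T\le y)-F_n(y)|\le r_n/\sigma,\qquad \sup|F_n'|=O(\sigma^{-1}),\qquad\sup|F_n''|=O(\sigma^{-2}),
\]
\[
F_n(B_n^\circ)=\epsilon+o(1/\sigma),\qquad F_n'(B_n^\circ)=(\varphi(\zeta)+o(1))/\sigma.
\]
\end{proposition}

\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

Theorem~\ref{th:sharp} follows from the next two lemmas.

\begin{lemma}[achievability]\label{le:ach}
$\ln M^*\ge B_n-r_n/\varphi(\zeta)-o(1)$.
\end{lemma}

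\begin{lemma}[converse]\label{le:conv}
$\ln M^*\le B_n+\Delta(\theta)+r_n/\varphi(\zeta)+o(1)$.
\end{lemma}

We record two consequences of Proposition~\ref{pr:edge}. First, uniformly in $y$ and $t\ge0$,
\begin{equation}\label{eq:anti}
\PP(|T-y|\le t)\le C(1+t)/\sigma,\qquad\text{and hence}\qquad\EE e^{-|T-y|/2}\le C/\sigma.
\end{equation}
Second, let $\Theta$ be independent of $T$, with a fixed law of finite variance. By conditioning on $\Theta$ and by Taylor's theorem, for all $y$ and for bounded $s$,
\begin{equation}\label{eq:shift}
|\PP(T+\Theta<y)-\EE F_n(y-\Theta)|\le\frac{r_n}\sigma,\qquad
\EE F_n(B_n^\circ+\EE\Theta+s-\Theta)=\epsilon+\frac{\varphi(\zeta)s+o(1)}\sigma.
\end{equation}

\subsection{Proof of Lemma \ref{le:ach}}

\emph{Encoding and decoding schemes:} Fix $\delta>0$, and put $s=r_n/\varphi(\zeta)+\delta$. Use the scheme of Section~\ref{sec:finite} with $M=\lfloor e^{B_n-s}\rfloor$.

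\emph{Decoding error probability:} Let $\Theta_0$ be the logarithm of the ratio of a standard exponential variable to an independent uniform variable on $[0,1]$. Then
\[
\PP(\Theta_0\ge\ln\lambda)=\frac{1-e^{-\lambda}}\lambda,\qquad\EE\Theta_0=1-\gamma.
\]
Since $1\le q^k/(q)_k\le e^\alpha$, the parameter in Proposition~\ref{pr:rc} satisfies $0\le\ln\lambda-(\ln M-T)\le\alpha$. Average that proposition over $(K,J)$, and apply \eqref{eq:anti} and then \eqref{eq:shift}. The error probability is at most
\[
\PP(T+\Theta_0<\ln M+\alpha)+O(\sqrt\alpha/\sigma)\le\epsilon-\frac{\varphi(\zeta)\delta-o(1)}\sigma<\epsilon.
\]
Some choice of codewords and labels is at least as good as the average. As $\delta$ is arbitrary, the lemma follows.

\subsection{Proof of Lemma \ref{le:conv}}

Let
\[
\Psi(\lambda)=1-\prod_{i\ge0}\big(1-(1-\theta)\theta^i\lambda\big)_+.
\]
A product of nonnegative, nonincreasing, convex functions is convex, so $\Psi$ is concave. The weights in $\Psi$ sum to one, as do those in $\Psi_{k,m}$. Both functions therefore lie between $1-e^{-\lambda}\ge\lambda-\lambda^2/2$ and $\min\{1,\lambda\}$. It follows that
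\[
\PP(\Theta_1\ge\ln\lambda)=\Psi(\lambda)/\lambda
\]
defines a random variable $\Theta_1$ with exponential tails, which we take independent of $T$. Integrating the difference of the tails of $\Theta_1$ and $\Theta_0$ gives $\EE\Theta_1=1-\gamma+\Delta(\theta)$.

Call $(k,u)$ \emph{typical} if $|k-np_c|,|u-np_s|\le\sqrt n\ln n$. By Hoeffding's inequality, atypical pairs have negligible probability. Fix an integer $i_0$ with $\alpha^{i_0}=o(1/n)$. We treat codewords with and without repeated rows separately.

\begin{claim}\label{cl:distinct}
Uniformly in $M_0\ge1$, any $M_0$ codewords without repeated rows and with disjoint decoding sets have average success probability at most $\PP(T+\Theta_1\ge\ln M_0)+o(1/\sigma)$.
\end{claim}

\begin{IEEEproof}
Condition on a typical $(k,u)$, and put $\lambda=M_0e^{-T}$. Let $\mc H$ consist of the ordered $k$-tuples of distinct rows of a single codeword. Then $|\mc H|q^{-k}\binom mk\le\lambda$. We split the average success probability according to $G$, using \eqref{eq:lik}--\eqref{eq:N} and the disjointness of the decoding sets.
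\begin{itemize}
\item A possible output with $G=0$ has probability $q^{-m}e^T$ and has a subtuple in $\mc H$. By Proposition~\ref{pr:cover}, such outputs contribute at most $\Psi_{k,m}(\lambda)/\lambda$.
\item Outputs with $1\le G<i_0$ contribute at most $\min\{\alpha,n^{i_0}/\lambda\}$.
\item Outputs with $G\ge i_0$ contribute $o(1/n)$.
\end{itemize}
The total is also at most $1\le\Psi_{k,m}(\lambda)/\lambda+\lambda$. Hence it is at most
\[
\Psi_{k,m}(\lambda)/\lambda+\min\{\alpha,\lambda,n^{i_0}/\lambda\}+o(1/n).
\]
The minimum is at most $\sqrt{\alpha\lambda}$ for $\lambda<1$, at most $\alpha$ for $1\le\lambda\le n^{i_0}$, and at most $\sqrt{\alpha n^{i_0}/\lambda}$ for larger $\lambda$. By \eqref{eq:anti}, its expectation is $O((\sqrt\alpha+\alpha\ln n)/\sigma)=o(1/\sigma)$.

It remains to replace $\Psi_{k,m}$ by $\Psi$. Uniformly over typical pairs, $w_0=k/m\to1-\theta$, and $w_{i+1}/w_i=(u-i)/(m-i-1)\to\theta$ for each $i$. Scheff\'e's lemma gives $\sum_i|w_i-(1-\theta)\theta^i|\le\delta_n$ for some $\delta_n\to0$, where $w_i=0$ for $i>u$. Therefore
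\[
|\Psi_{k,m}(\lambda)-\Psi(\lambda)|/\lambda\le\min\{\delta_n,\lambda,1/\lambda\}\le\sqrt{\delta_n}\,e^{-|\ln\lambda|/2},
\]
whose expectation is $o(1/\sigma)$ by \eqref{eq:anti}.
\end{IEEEproof}

\begin{claim}\label{cl:repeat}
Let $\ln M=B_n+O(1)$. If $M_1$ codewords each have a repeated row and their decoding sets are disjoint, then the sum of their success probabilities is at most
\[
M_1\big(1-\epsilon-c/\sqrt n\big)+M\cdot o(1/\sigma).
\]
\end{claim}

\begin{IEEEproof}
We use a reference measure that gives extra weight to outputs with repeated rows. Put $\eta=\alpha^{-1/2}$, so that $\ln\eta\asymp\ln n$. On $(\F_2^l)^m$, define
\[
\nu(\mb z)=q^{-m}\eta^{j(\mb z)}\prod_xZ_x!.
\]
For $m\ge1$ there are $\binom q{m-r}\binom{m-1}r$ multisets with $j(\mb z)=r$, and each has $m!/\prod_xZ_x!$ orderings. The total mass of $\nu$ is thus
\[
\sum_r\frac{m!}{q^m}\binom q{m-r}\binom{m-1}r\eta^r\le\sum_r\frac{(m^2\eta/q)^r}{r!}\le3.
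\]
For $m=0$ it is one.

Fix a codeword $\mb X$ with $j=j(\mb X)\ge1$, and put
\[
S=T-\ln M,\qquad D=j(\mb z)\ln\eta-j\ln2-G\ln n-\ln\ln n.
\]
By \eqref{eq:lik} and \eqref{eq:N}, $P_{k,u}(\mb z|\mb X)\le\nu(\mb z)Me^{S-D}/\ln n$. Summed over all $M_1$ codewords, the probability of decoding correctly with $D\ge S+|S|/2$ is therefore at most $3M\,\EE e^{-|S|/2}/\ln n=M\cdot o(1/\sigma)$. For each codeword, it remains to bound
\begin{equation}\label{eq:three}
\PP(D<S+|S|/2)=\PP(S\ge0)-\PP(S\ge0,\,D\ge3S/2)+\PP(S<0,\,D<S/2).
\end{equation}
The first term is $1-\epsilon+O(1/\sigma)$ by Proposition~\ref{pr:edge}.

Choose $\lceil j/2\rceil$ disjoint pairs of equal rows of $\mb X$, and let $Y$ count the pairs in which both rows are kept. Then $j(\mb z)\ge Y$. Condition on a typical $(k,u)$. The mean of $Y$ is $\bar Y=\lceil j/2\rceil(k)_2/(n)_2\ge c_1j$, where $c_1=p_c^2/4$. Its variance is at most $\bar Y$, because $(k)_4/(n)_4\le((k)_2/(n)_2)^2$. Let $E=\{Y\ge\bar Y/2\}$. The bound $Y\le j$ and Chebyshev's inequality give, respectively,
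\[
\PP(E\mid k,u)\ge c_1/2,\qquad\PP(E^c\mid k,u)\le4/(c_1j).
\]
On $E$ we have $Y\ge1$ and $j\le2Y/c_1$. For large $n$, it follows that on $E$,
\begin{equation}\label{eq:D}
D\ge\tfrac12\ln\eta-G\ln n.
\end{equation}
By \eqref{eq:G}, \eqref{eq:D}, and Proposition~\ref{pr:edge}, the second probability on the right of \eqref{eq:three} is at least
\[
\tfrac12c_1(1-\alpha)\,\PP\big(0\le S\le\tfrac13\ln\eta\big)-o(1/n)\ge c\,(\ln n)/\sigma.
\]
Whether or not $E$ occurs, $-D\le\ln\ln n+G\ln n+j\mb 1_{E^c}$. If $S<0$ and $D<S/2$, one of these three summands exceeds $|S|/6$. By \eqref{eq:anti}, the last term in \eqref{eq:three} is thus at most
\[
\PP(|S|\le6\ln\ln n)+\alpha\,\PP(|S|\le6i_0\ln n)+\frac4{c_1j}\PP(|S|\le6j)+o(1/n)=O\Big(\frac{\ln\ln n}\sigma\Big).
\]
These estimates are uniform in $j$, and $(\ln n)/\sigma\asymp n^{-1/2}$. The claim follows.
\end{IEEEproof}

Now fix $\delta>0$, put $s=r_n/\varphi(\zeta)+\delta$, and take any code of size $M=\lceil e^{B_n+\Delta(\theta)+s}\rceil$. Let $w$ be the fraction of its codewords that have no repeated row. If $w>0$, then Claim~\ref{cl:distinct}, \eqref{eq:shift}, and the bound on $F_n'$ show that their average success probability is at most
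\[
1-\epsilon-\frac{\varphi(\zeta)\delta-C\ln(1/w)-o(1)}\sigma.
\]
We add the bound of Claim~\ref{cl:repeat} and use $w\ln(1/w)\le1-w$. The whole code has success probability at most
\[
1-\epsilon-w\frac{\varphi(\zeta)\delta}\sigma-(1-w)\Big(\frac c{\sqrt n}-\frac C\sigma\Big)+o(1/\sigma)
\le1-\epsilon-\frac{\varphi(\zeta)\delta-o(1)}\sigma,
\]
because $\sigma/\sqrt n\to\infty$. Hence $M^*<M$ for large $n$, which proves the lemma.

\section{Proof of Theorem \ref{th:all}}\label{sec:all}

In this section $\beta>1$ and $0<p_c<1$. The \emph{profile} of $\mb X$ is the empirical distribution $P$ of the $q$ multiplicities $A_x$. The possible profiles are exactly the members of $\mc P_n$, and $P$ determines $j=j(\mb X)$. Let $PW$ be the output distribution of $W$ under $P$. Put
\[
\mu=1+j+n\rho,\qquad j_0=9(1+n\rho)\ln^{10}n,\qquad\imath(r,y)=\ln\frac{W(y|r)}{PW(y)},
\]
\[
S_{\mb X}=\sum_x\imath(A_x,Z_x),\qquad\Xi=g_1(K-an)+g_2(J-bn).
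\]
We need two lemmas.

\begin{lemma}\label{le:mean}
We have $\Gamma_n=nI_n+O(n\rho\ln n)$. Moreover, every profile with $j\ge j_0$ satisfies $qI(P,W)\le\Gamma_n-j$.
\end{lemma}

\begin{lemma}\label{le:conc}
Uniformly over the stored matrix $\mb X$,
\[
\PP\big(|S_{\mb X}-qI(P,W)-\Xi|>\sqrt\mu\ln^5n\big)=O(n^{-2}).
\]
\end{lemma}

\subsection{Proof of Lemma \ref{le:mean}}

Let $A\sim P$, and let $Z$ be the corresponding output of $W$. Put $N=(a+b)n$ and $d=q\,\EE(Z-1)_+$, so that $q\,\PP(Z\ge1)=N-d$. Counting the disjoint pairs of equal rows that are both kept gives $d\ge a^2j/2$.

Given $Z\ge1$, the entropy of $Z$ is at most that of a geometric variable with the same mean. Using $h(t)\le t\ln(e/t)$ and the concavity of $t\ln(eq/t)$, we obtain
\[
qH(Z)\le qh\Big(\frac{N-d}q\Big)+Nh\Big(\frac dN\Big)\le N\ln\frac{eq}N+d\ln\frac{en\rho}d.
\]
At least $q-n$ values $x$ have $A_x=0$, and $n-j$ values have $A_x\ge1$. Adding an independent variable does not decrease entropy, so
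\[
qH(Z|A)\ge(q-n)H(\Poi(b\rho))+(n-j)h(a)=bn\ln\frac e{b\rho}+(n-j)h(a)+O(n\rho\ln n).
\]
Terms with a factor $b=0$ or $d=0$ are read as zero. Subtracting, and using $j\le2d/a^2$, gives
\begin{equation}\label{eq:upper}
qI(P,W)\le nI_n+O(n\rho\ln n)+d\ln\frac{Cn\rho}d.
\end{equation}
The last term is at most $Cn\rho/e$.

For the profile with $j=0$ we have $d=O(n\rho)$, $H(Z)\ge h((N-d)/q)$, and $qH(Z|A)\le nh(a)+qH(\Poi(b\rho))$. These give $qI(P,W)\ge nI_n-O(n\rho\ln n)$, which proves the first assertion. If $j\ge j_0$, then $d/(n\rho)\to\infty$ uniformly, so the last term of \eqref{eq:upper} is at most $-2j$. Since $n\rho\ln n=o(j_0)$, the second assertion follows.

\subsection{Proof of Lemma \ref{le:conc}}

Write $Z_x=K_x+J_x$, where $K_x$ and $J_x$ count the kept and the redrawn rows with output value $x$. Let $\widetilde\PP$ be the law under which all these variables are independent, with $K_x\sim\Bin(A_x,a)$ and $J_x\sim\Poi(b\rho)$. Conditioned on the totals $(K,J)$, the laws $\PP$ and $\widetilde\PP$ coincide. Under $\PP$, both totals lie within $\sqrt{n\ln n}$ of their means except with probability at most $4n^{-2}$. By Stirling's formula, each possible pair of such totals has $\widetilde\PP$-probability at least $n^{-C}$. Hence, for any event $E$ determined by the $K_x$ and $J_x$,
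\begin{equation}\label{eq:transfer}
\PP(E)\le n^C\,\widetilde\PP(E)+4n^{-2}.
\end{equation}
It suffices to show that the event in the lemma has negligible $\widetilde\PP$-probability.

Define the independent variables
\[
R_x=\begin{cases}
\imath(A_x,Z_x)-\imath(A_x,0)-g_1K_x-g_2J_x,&A_x\le1,\\
\imath(A_x,Z_x)-g_2J_x,&A_x\ge2,
\end{cases}
\]
and put $K'=\sum_{x:A_x\ge2}K_x$. Since $\widetilde\EE S_{\mb X}=qI(P,W)$,
\[
S_{\mb X}-qI(P,W)-\Xi=\sum_x(R_x-\widetilde\EE R_x)-g_1(K'-\widetilde\EE K').
\]
The variable $K'$ is binomial with at most $2j$ trials. By Hoeffding's inequality, the last term exceeds $\frac13\sqrt\mu\ln^5n$ in absolute value with negligible probability.

Since $P(A_x)\ge1/q$, we have $\imath(A_x,Z_x)\le\ln q$. Also, $\widetilde\PP(\imath(A_x,Z_x)<-t)\le e^{-t}$, and $\imath(A_x,0)=O(1)$ when $A_x\le1$. Thus $\widetilde\PP(|R_x|>C\ln n+t)\le Ce^{-ct}$. Let $\bar R_x=R_x\mb 1\{|R_x|\le\ln^3n\}$. Replacing every $R_x$ by $\bar R_x$ changes the sum with negligible probability, and changes its mean by $o(1)$.

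We claim that $\sum_x\widetilde\EE\bar R_x^2=O(\mu\ln^6n)$. Fix a small $c_2>0$. If $j\ge c_2n$, this holds because the expected number of nonzero $R_x$ is at most $2n$. Suppose $j<c_2n$. There are $q-n+j$ values with $A_x=0$, there are $n-O(j)$ with $A_x=1$, and there are at most $j$ others. Therefore
\[
PW(0)=1-O(\rho),\qquad PW(1)=(1-p_e)\rho\,(1+O(\mu/n)).
\]
Furthermore, $W(1|1)/W(0|1)=a/(1-a)+b\rho$ and $W(1|0)/W(0|0)=b\rho$. By the definitions of $g_1$ and $g_2$, we get $R_x=O(\mu/n)$ when $(A_x,K_x,J_x)$ is $(1,1,0)$ or $(0,0,1)$. These cases contribute $O(\mu^2/n)=O(\mu)$ to the sum. If $A_x\le1$ and $Z_x=0$, then $R_x=0$. The expected number of $x$ in all remaining cases is $O(j+n\rho+q\rho^2)=O(\mu)$. This proves the claim.

By Bernstein's inequality, $\sum_x\bar R_x$ deviates from its mean by more than $\frac13\sqrt\mu\ln^5n$ with probability at most $2e^{-c\ln^2n}$. The lemma follows.

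\subsection{Achievability and Converse}

The variable $\Xi$ is a sum of $n$ independent, identically distributed, centered terms of size $O(\ln n)$, and its variance is $\sigma^2(1+O(1/q))$. The Berry--Esseen theorem gives $\PP(\Xi\le\sigma t)=\Phi(t)+O(n^{-1/2})$. Put
\[
y_P^\pm=qI(P,W)+\sigma\zeta\pm2\sqrt\mu\ln^5n.
\]
By Lemma~\ref{le:conc}, every stored matrix with profile $P$ satisfies
\begin{equation}\label{eq:thr}
\PP(S_{\mb X}\le y_P^-)\le\epsilon-2n^{-1/2},\qquad\PP(S_{\mb X}>y_P^+)\le1-\epsilon-2n^{-1/2}.
\end{equation}

\emph{Achievability:} Let $P$ attain $\Gamma_n$. Then $j<j_0$ by Lemma~\ref{le:mean}. Draw the multiplicity vectors of $M$ codewords independently and uniformly among those with profile $P$. Decode to the unique codeword with $S_{\mb X}>y_P^-$, if there is one.

Suppose first that the multiplicities of a competitor $\mb X'$ were drawn independently from $P$. Then $e^{S_{\mb X'}}$ would have mean one for any fixed output, so $\mb X'$ would pass the test with probability at most $e^{-y_P^-}$. The support of $P$ has at most $2+\sqrt{2j}$ points. By the method of types, conditioning on the profile being $P$ thus costs a factor of at most $(q+1)^{2+\sqrt{2j}}$. By \eqref{eq:thr} and the union bound,
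\[
M^*\ge\big\lfloor n^{-1/2}(q+1)^{-2-\sqrt{2j}}e^{y_P^-}\big\rfloor.
\]
Since $j<j_0$ and $\sqrt{n\rho}=n/\sqrt q$, this is the required lower bound.

\emph{Converse:} Take a code of size $M$ with error probability at most $\epsilon$, and let $\mc D_{\mb X}$ be the set of count vectors decoded to $\mb X$. By \eqref{eq:transfer} and \eqref{eq:thr}, a codeword with profile $P$ is decoded correctly with probability at most
\[
1-\epsilon-n^{-1/2}+n^Ce^{y_P^+}(PW)^{\otimes q}(\mc D_{\mb X}).
\]
Summing over the code gives $M\le n^{C+1/2}\sum_{P\in\mc P_n}e^{y_P^+}$. The number of profiles with a given $j$ is at most the number of partitions of $j$, which is at most $e^{3\sqrt j}$. For $j<j_0$,
\[
y_P^++3\sqrt j\le\Gamma_n+\sigma\zeta+O\big(\sqrt{1+n\rho}\,\ln^{10}n\big).
\]
For $j\ge j_0$ we have $2\sqrt\mu\ln^5n+3\sqrt j\le j$, so the same bound follows from Lemma~\ref{le:mean}. There are $n$ values of $j$, and Theorem~\ref{th:all} is proved.

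\section{Proof of Theorem \ref{th:ind}}\label{sec:ind}

Store an index-based codeword with rows $\mb x_1,\dots,\mb x_n$, and work under $\widetilde\PP$. The counts belonging to different addresses are independent. Let $L_i$ be the number of received rows with address $i$, so that $L_i\sim\Bin(1,a)*\Poi(b)$.

Relative to the Poisson noise alone, the counts at address $i$ have likelihood ratio $1-a+aZ_{\mb x_i}/(b\rho)$. The average of this ratio over the $1/\rho$ possible values of $\mb x_i$ is $1-a+aL_i/b$. Hence the information density with respect to independent uniform data bits is
\[
S'=\sum_{i=1}^n\ln\frac{(1-a)b+aZ_{\mb x_i}/\rho}{(1-a)b+aL_i}.
\]
The terms are independent and identically distributed, their law does not depend on the codeword, and the $i$-th term is $O(\ln n+L_i)$. By truncation and Hoeffding's inequality, $|S'-\widetilde\EE S'|\le n^{2/3}$ except with negligible probability. By \eqref{eq:transfer}, this holds under $\PP$ with probability $1-O(n^{-2})$.

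Uniformly random data bits with threshold decoding therefore give error probability at most $O(n^{-2})+M\exp(-\widetilde\EE S'+n^{2/3})$. Conversely, \eqref{eq:transfer} bounds the success probability of any index-based code by $O(n^{-2})+n^C\exp(\widetilde\EE S'+n^{2/3})/M$. Thus $\ln M^*_{\rm ind}=\widetilde\EE S'+o(n)$.

Let $L\sim\Bin(1,p_c)*\Poi(p_s)$ and $\ell=\EE\ln((1-p_c)p_s+p_cL)$. Since $\rho\ln n\to0$,
\[
\widetilde\EE S'/n=p_c\ln(p_c/\rho)+(1-p_c)\ln((1-p_c)p_s)-\ell+o(1).
\]
On the other hand, $\PP(L=t)=e^{-p_s}p_s^{t-1}((1-p_c)p_s+p_ct)/t!$, so
\[
D_0=\ell-\ln p_s+p_c+(p_c+p_s)\ln\theta.
\]
Comparison with \eqref{eq:I} gives $\widetilde\EE S'/n=I_n-D_0+o(1)$. Theorem~\ref{th:all} gives $\ln M^*=nI_n+o(n)$, which yields the asserted difference. Finally, $D_0>0$ because the variance of $L$ is smaller than its mean, so $L$ is not Poisson.

\section{Conclusions}\label{sec:concl}

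For $\beta>2$ and $p_c,p_e,p_s>0$, the optimal code size of the outer channel is $e^{B_n}$ up to a constant factor. For large non-resonant lengths, random sets of strings with maximum-intersection decoding come within $0.84$ bit of the best code. For all $\beta>1$ and $0<p_c<1$, we obtained the strong converse, the term of order $n$, and the dispersion.

We have not closed the gap $\Delta(\theta)$ in \eqref{eq:sharp}. When $1<\beta\le2$ or $p_ep_s=0$, our precision is only that of Theorem~\ref{th:all}. The codes used here are random, and we make no claim about efficient decoding.

\appendix[Proof of Proposition \ref{pr:edge}]

Replacing $(a,b)$ by $(p_c,p_s)$ changes the law of $(K,J)$ by $O(n/q)=o(1/n)$ in total variation, so we make this replacement. Let $\mb w=(K-np_c,J-np_s)/\sqrt n$. Its covariance matrix is fixed, and it is positive definite because $p_c,p_e,p_s>0$.

\emph{Step 1: expansion of $T$.} For typical $(k,u)=(nx,ny)$, Stirling's formula gives
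\[
T=n\Lambda(x,y)+\frac12\ln\frac{2\pi n\,xy(1-x)}{x+y}+O(1/n),
\]
\[
\Lambda(x,y)=x\ln\frac qn+x+(1-x)\ln(1-x)+x\ln x+y\ln y-(x+y)\ln(x+y).
\]
At $(p_c,p_s)$, the function $\Lambda$ has value $I_n$ and gradient $(g_1,g_2)$. Its higher derivatives do not depend on $n$. Hence, outside an event of negligible probability,
\begin{equation}\label{eq:Texp}
T=T_0+\sigma\widetilde T+O(n^{-1/2}\ln^3n),\qquad\widetilde T=\mb v\cdot\mb w+Q(\mb w)/\sigma,
\end{equation}
where $T_0=nI_n+\frac12\ln(2\pi n\theta p_c(1-p_c))$, $\mb v=(g_1,g_2)/\sqrt{V_n}$, and
\[
Q(\mb w)=\frac12\Big[\frac{w_1^2}{p_c(1-p_c)}+\frac{w_2^2}{p_s}-\frac{(w_1+w_2)^2}{1-p_e}\Big].
\]
The variable $\mb v\cdot\mb w$ has variance one, and $\mb v\to((p_c(1-p_c))^{-1/2},0)$.

Let $\mb w^*$ be centered Gaussian with the covariance of $\mb w$. Define the quadratic polynomial $\psi_n(t)=\EE[Q(\mb w^*)\mid\mb v\cdot\mb w^*=t]$. Given $w_1^*$, the variable $w_2^*$ has mean $-p_sw_1^*/(1-p_c)$ and variance $p_sp_e/(1-p_c)$. Substitution shows that, coefficientwise,
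\begin{equation}\label{eq:psi}
\psi_n(t)\to\tfrac12\big[(1+p_c-\kappa)t^2+\kappa\big].
\end{equation}
Put
\[
c_n(t)=\frac{U_n}{6V_n}(t^2-1)+\psi_n(t),\qquad\widetilde F_n(t)=\Phi(t)-\frac{\varphi(t)c_n(t)}\sigma,\qquad F_n(y)=\widetilde F_n\Big(\frac{y-T_0}\sigma\Big).
\]
The coefficients of $c_n$ are $O(\ln n)$. By \eqref{eq:B} and \eqref{eq:psi}, $B_n^\circ=T_0+\sigma\zeta+c_n(\zeta)+o(1)$. The four assertions that concern only $F_n$ now follow by differentiation and Taylor's theorem.

By \eqref{eq:Texp}, it remains to compare the distribution function of $\widetilde T$ with $\widetilde F_n$. Esseen's smoothing inequality \cite[Ch.~XVI, \S3]{feller} gives, for every $A>0$,
\begin{equation}\label{eq:esseen}
\sup_t|\PP(\widetilde T\le t)-\widetilde F_n(t)|\le\frac1\pi\int_{-A\sigma}^{A\sigma}\Big|\EE e^{\ii\tau\widetilde T}-\int e^{\ii\tau t}d\widetilde F_n(t)\Big|\frac{d\tau}{|\tau|}+\frac{24\sup|\widetilde F_n'|}{\pi A\sigma}.
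\end{equation}
We show that the integral is $o(1/\sigma)$ for $A=\pi/|g_2|$ in all cases, and for every fixed $A$ along non-resonant sequences. These two statements give $r_n=O(1)$ and $r_n=o(1)$, respectively.

\emph{Step 2: $|\tau|\le n^{1/10}$.} Let $f(\mb s)=\EE e^{\ii\mb s\cdot\mb w}$. Since $\EE Q(\mb w)^2=O(1)$,
\[
\EE e^{\ii\tau\widetilde T}=f(\tau\mb v)+\frac{\ii\tau}\sigma\EE\big[Q(\mb w)e^{\ii\tau\mb v\cdot\mb w}\big]+O(\tau^2/\sigma^2).
\]
The vector $\mb w$ is a normalized sum of $n$ bounded, independent, identically distributed vectors. Taylor expansion of $\ln f$ and of its first two derivatives gives
\begin{align*}
f(\tau\mb v)&=e^{-\tau^2/2}\Big[1+\frac{(\ii\tau)^3U_n}{6V_n\sigma}+O\Big(\frac{\tau^4+\tau^6}n\Big)\Big],\\
\EE\big[Q(\mb w)e^{\ii\tau\mb v\cdot\mb w}\big]&=\int\psi_n(t)\varphi(t)e^{\ii\tau t}dt+O\Big(\frac{1+|\tau|^5}{\sqrt n}e^{-\tau^2/2}\Big).
\end{align*}
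Integration by parts shows that the resulting main terms add up to $\int e^{\ii\tau t}d\widetilde F_n(t)$. This range therefore contributes $O(n^{-1}+n^{-1/2}\sigma^{-1}+n^{1/5}\sigma^{-2})=o(1/\sigma)$ to \eqref{eq:esseen}.

\emph{Step 3: $n^{1/10}\le|\tau|\le A\sigma$.} The transform of $\widetilde F_n$ is negligible in this range. Let $\mc L=2\pi\sqrt n\,\mathbb Z^2$. Since $|f(\mb s)|=|p_e+p_ce^{\ii s_1/\sqrt n}+p_se^{\ii s_2/\sqrt n}|^n$,
\begin{equation}\label{eq:cf}
|f(\mb s)|\le\exp\big(-c\,\mathrm{dist}(\mb s,\mc L)^2\big).
\end{equation}
Put $t=\tau/\sigma$, so that $\tau\mb v=\sqrt n\,t(g_1,g_2)$. We claim that
\begin{equation}\label{eq:dist}
\mathrm{dist}(\tau\mb v,\mc L)\ge2n^{1/20}.
\end{equation}
If $|t|\le\pi/|g_2|$, the second coordinate alone gives a distance of at least $cn^{1/10}/\ln n$. Suppose that $\pi/|g_2|<|t|\le A$ and that \eqref{eq:dist} fails. Then $tg_2=2\pi d+O(n^{-9/20})$ and $tg_1=2\pi d'+O(n^{-9/20})$ for integers $d,d'$ with $1\le|d|=O(A)$. Hence $|dg_1/g_2-d'|=O(n^{-9/20}\ln n)$, which is impossible for large non-resonant $(n,l)$.

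To handle the quadratic term, fix a smooth function $\chi:\mathbb R^2\to[0,1]$ that equals one on $[-1,1]^2$ and vanishes outside $[-2,2]^2$. By Fourier inversion, write
\[
\chi(\mb w/\ln n)\,e^{\ii tQ(\mb w)}=\int_{\mathbb R^2}\phi_t(\mb s)e^{\ii\mb s\cdot\mb w}d\mb s.
\]
For $|t|\le A$, the left side has support of area $O(\ln^2n)$, and its derivatives of order $r$ are $O(\ln^rn)$. Integration by parts gives $|\phi_t(\mb s)|\le C_{r,A}(\ln n)^{r+2}(1+|\mb s|)^{-r}$ for every $r$. The cutoff equals one when $(K,J)$ is typical. Up to a negligible error, therefore,
\[
\EE e^{\ii\tau\widetilde T}=\int\phi_t(\mb s)f(\tau\mb v+\mb s)\,d\mb s.
\]
The part with $|\mb s|\le n^{1/20}$ is negligible by \eqref{eq:cf} and \eqref{eq:dist}. The rest is negligible by the decay of $\phi_t$. Both bounds are uniform in $\tau$, so this range contributes $o(1/\sigma)$ to \eqref{eq:esseen}. This completes the proof.

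\end{document}
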